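# Convergence of the Whole Sequence in a Class of Safeguarded Non-Interior-Point Algorithms for Solvable Locally Lipschitz $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotta and Yoshise proved that a non-interior path-following algorithm for the complementarity problem generates a bounded sequence whose limit points are solutions. They assumed that the mapping $f$ is a $C^1$ $P_0$-function, that the problem is strictly feasible, and that their homotopy map is proper. We combine continuation based on Chen–Harker–Kanzow functions with a safeguard, a subdivision search on coordinate hyperplanes, and prove the following.

(a) For every locally Lipschitz $P_0$-function and every starting point, the whole sequence converges to a solution if one exists, and tends to infinity otherwise.

(b) The safeguard is used only finitely often if a Hölder error bound holds at the limit and either $f$ is a $P_*$-function or the solution is unique.

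(c) If $f$ is $C^1$ and the limit has degeneracy $m\ge1$ (a corank of the Jacobian), one algorithm of the class reaches residual $\varepsilon$, with probability one, in $O(\varepsilon^{-(m-1)})$ evaluations up to logarithmic factors. The constant depends on the problem and the run.

For $2\le m\le n$, the exponent $m-1$ is optimal among convergent methods that use approximate evaluations of any accuracy they choose, even under the hypotheses of Hotta and Yoshise. For merely continuous $f$ and $n\ge2$, no such method always converges.

## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R^n$, the complementarity problem (CP) asks for a pair $(x,y)$ with
$$y=f(x),\qquad (x,y)\ge0,\qquad x_iy_i=0\quad(i=1,\dots,n).$$
We identify a solution with its $x$-part. The solution set $S$ is then the zero set of the residual
$$F(x):=\min\{x,f(x)\}\quad\text{(componentwise)}.$$

The mapping $f$ is a *$P_0$-function* if any two points $x\ne x'$ have an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$. It is a *$P_*$-function* if there is $\kappa\ge0$ such that
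$$\sum_i p_iq_i+4\kappa\sum_i\max\{p_iq_i,0\}\ge0\qquad\text{whenever } p=x-x',\ q=f(x)-f(x').$$
Monotone mappings are the case $\kappa=0$, and every $P_*$-function is a $P_0$-function.

Non-interior continuation methods are built on the function of Chen and Harker [1] and Kanzow [10],
$$\phi_\mu(\alpha,\beta):=\alpha+\beta-\sqrt{(\alpha-\beta)^2+4\mu}\qquad(\mu\ge0).$$
Hotta and Yoshise [9] introduced the map $U(u,x,y):=(u,V(u,x,y))$ on $\mathbb R^n_+\times\mathbb R^{2n}$, where $V=(v,r)$, $v_i=\phi_{u_i}(x_i,y_i)$ and $r=y-f(x)$. They worked under the following hypothesis, their Condition 2.2.

**Condition 1.1.**

(i) $f$ is a continuous $P_0$-function.

(ii) There is $x>0$ with $f(x)>0$.

(iii) $U^{-1}(D)$ is bounded for each compact $D\subset\mathbb R^n_+\times V(\mathbb R^n_{++}\times\mathbb R^{2n})$.

Under this condition, the equation $U=\theta(\bar u,\bar v,\bar r)$ with $\bar u>0$, $\bar v\le0$, $\bar r\ge0$ defines a bounded trajectory for $0<\theta\le1$. Its limit points as $\theta\to0$ solve the CP, and it converges if $f$ is affine [9, Theorem 3.3]. For $f\in C^1$, their Newton algorithm generates a bounded sequence whose limit points solve the CP [9, Theorem 5.1].

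Later work has gone in three directions.

- **Weaker hypotheses.** With regularization, it suffices that $f$ is a $P_0$-function and $S$ is nonempty and bounded [4, 8, 17, 20]. For monotone and $P_*$ problems there are results that allow $S$ to be unbounded [20, 22].
- **Convergence to a single point.** This is known under additional structure, such as uniqueness of the solution, monotonicity, or semialgebraic or subanalytic data [5, Chapter 12], [8]. Smoothness alone does not make a central path converge [6].
- **Rates.** Qi and Sun [16] obtained linear and superlinear rates for modifications of the algorithm of [9] under further assumptions. Recent results include polynomial complexity for symmetric cone programming [3] and superlinear convergence under Hölder error bounds [11].

This paper concerns the first two directions. We remove requirements (ii) and (iii) of Condition 1.1, weaken $C^1$ to local Lipschitz continuity, and prove convergence of the whole sequence. The only hypothesis on $S$ is that it is nonempty. We also determine the exponent in the number of evaluations that such convergence requires.

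Two definitions are needed to state the results. A *Hölder error bound* holds at $\bar x\in S$ if $\operatorname{dist}(x,S)\le C\|F(x)\|^\tau$ near $\bar x$, for some $C,\tau>0$. For $f\in C^1$, the *degeneracy* of $\bar x\in S$ is
$$m(\bar x):=\max\big\{\dim\ker Df(\bar x)_{II}\ :\ \{i:\bar x_i>0\}\subset I\subset\{i:f_i(\bar x)=0\}\big\}.$$

**Theorem 1.2.** *Let $f$ be a locally Lipschitz $P_0$-function, and let $\{x^k\}$ be generated by the algorithm of Section 4 from any $x^0\in\mathbb R^n$.*

(a) *If $S\neq\emptyset$, then $x^k$ converges to some $\bar x\in S$ and $\|F(x^k)\|=O(k2^{-k})$. If $S=\emptyset$, then $\|x^k\|\to\infty$.*

(b) *Suppose that a Hölder error bound holds at $\bar x$, and that $f$ is a $P_*$-function or $S=\{\bar x\}$. Then all but finitely many iterations are pure continuation steps.*

(c) *Suppose that $f\in C^1$, $S\ne\emptyset$, and the second tracer of Section 6 is used. For almost every choice of a shift parameter, residual $\varepsilon$ is reached within*
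$$O\big(\varepsilon^{-\max\{m(\bar x)-1,\,0\}}\log^{3n+3}(1/\varepsilon)\big)$$
*evaluations. The constant depends on $f$ and on the run.*

Theorem 7.3 is a converse. It concerns methods, possibly randomized, that obtain $f$ and $Df$ to any positive accuracy they request. For $2\le m\le n$, no such method that converges on all $C^1$ problems satisfying Condition 1.1 has an exponent smaller than $m-1$. If $f$ is only continuous and $n\ge2$, no such method always converges. To our knowledge, Theorem 1.2 and this converse are new.

The trajectory of [9] can oscillate under Condition 1.1 (Example 3.4), so tracing it more closely cannot give (a). Our algorithm restarts a homotopy at every iterate, as in the proximal point method [21]. When the resulting step is long, it searches pieces of coordinate hyperplanes.

The ingredients of this search are classical. They are Lipschitz exclusion tests [15], selection of the leftmost branch of a tree as in König's lemma, and counting of cells by a near-optimality dimension [14]. Exhaustive subdivision of full-dimensional cubes would already give a convergent procedure for any solvable locally Lipschitz system, but the same counting would then give the exponent $m$. The $P_0$ property lets us search hyperplanes only, and this attains the optimal exponent. For $m=1$ it replaces a bound of order $1/\varepsilon$ by a polylogarithmic one. Hyperplanes play a related role in algorithms for Brouwer fixed points [2].

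Section 2 introduces the homotopy map, and Section 3 studies its trajectory. Section 4 describes a class of algorithms, each specified by a subroutine called a tracer. Section 5 proves convergence, and Section 6 gives two tracers. Section 7 contains the upper and lower bounds on the number of evaluations.

Throughout, $\|\cdot\|$ is the maximum norm, a *cube* is a closed ball of this norm, and $e$ is the vector of ones.

## 2 A homotopy map with an arbitrary starting point

The function $\phi_\mu/2$ is nondecreasing in each argument and $1$-Lipschitz in the maximum norm. Direct calculation gives (see [9, Lemma 1.4] for the second relation)
$$0\le\min\{\alpha,\beta\}-\tfrac12\phi_\mu(\alpha,\beta)\le\sqrt\mu,\tag{1}$$
$$\phi_\mu(\alpha,\beta)=c\iff \alpha-\tfrac c2\ge0,\quad\beta-\tfrac c2\ge0,\quad(\alpha-\tfrac c2)(\beta-\tfrac c2)=\mu.\tag{2}$$

Let $\Phi_\mu(x)$ have the components $\frac12\phi_\mu(x_i,f_i(x))$, so that $\Phi_0=F$. For $\theta\in(0,1]$, $\mu\ge0$ and $a\in\mathbb R^n$, put
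$$H(x;\theta,\mu,a):=(1-\theta)\Phi_\mu(x)+\theta(x-a).$$
An error of size $\eta$ in $f(x)$ changes $F$, $\Phi_\mu$ and $H$ by at most $\eta$.

Maps of this kind are studied in [8, 22]. The next lemma is standard, and its properness argument is taken from [4].

**Lemma 2.1.** *Let $f$ be a continuous $P_0$-function.*

(i) *$\Phi_\mu$ is a $P_0$-function.*

(ii) *$H(\cdot;\theta,\mu,a)$ is a homeomorphism of $\mathbb R^n$ onto itself. Its zero $x(\theta,\mu,a)$ is continuous in $(\theta,\mu,a)$.*

(iii) *If $f\in C^1$ and $\mu>0$, the Jacobian $D_xH$ is everywhere nonsingular.*

*Proof.* (i) Since $\phi_\mu$ is nondecreasing in both arguments, an index that serves for $f$ also serves for $\Phi_\mu$.

(ii) For the index given by (i) we have $(x_i-x_i')(H_i(x)-H_i(x'))>0$. Hence $H$ is injective.

Let $\|x^l\|\to\infty$, and let the parameters vary in a compact subset of $(0,1]\times\mathbb R_+\times\mathbb R^n$. Along a subsequence, $|x_i^l|\to\infty$ for $i$ in a nonempty set $J$, and the other coordinates are bounded. Replacing the coordinates in $J$ by zero gives a bounded sequence $\hat x^l$. By (i), for each large $l$ some $i\in J$ satisfies
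$$x^l_i\big(\Phi_{\mu,i}(x^l)-\Phi_{\mu,i}(\hat x^l)\big)\ge0.$$
Thus $|H_i(x^l)|\ge\theta|x_i^l|-O(1)\to\infty$. So $H$ is proper, uniformly on compact parameter sets.

The image of $H$ is closed by properness and open by invariance of domain, so $H$ is a homeomorphism onto $\mathbb R^n$. The zero is locally bounded in the parameters and has a closed graph. It is therefore continuous.

(iii) We have $D_xH=(1-\theta)(D_1+D_2Df)+\theta I$ with positive diagonal matrices $D_1,D_2$. The Jacobian of a $C^1$ $P_0$-function has nonnegative principal minors [13], and so does $(1-\theta)D_2Df$. Adding a positive diagonal matrix makes the determinant positive. ∎

We use $\mu=\theta^4$ and the neighborhoods
$$\mathcal N(\theta,a):=\{x:\|H(x;\theta,\theta^4,a)\|\le\theta^2\}.$$
They impose no sign restrictions on $x$ or $f(x)$. By (1),
$$\|F(z)\|\le2\theta\|z-a\|+3\theta^2\qquad\text{for } z\in\mathcal N(\theta,a),\ \theta\le\tfrac12.\tag{3}$$

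## 3 The trajectory and the solution set

Lemma 3.1 and Theorem 3.2 belong to the theory of weakly univalent maps [7, 8, 17]. We prove them in the form needed later.

**Lemma 3.1.** *Let $f$ be continuous, and let $Q$ be a cube whose interior meets $S$ and for which $\eta:=\min_{\partial Q}\|F\|>0$. Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and injective, with $\|G-F\|\le\eta/3$ on $Q$. Then every $x\in\mathbb R^n$ with $\|G(x)\|\le\eta/3$ lies in $Q$.*

*Proof.* The ball $B:=\{w:\|w\|\le\eta/3\}$ misses $G(\partial Q)$, so $B\cap G(Q)=B\cap G(\operatorname{int}Q)$. This set is closed, and it is open in $B$ by invariance of domain. It contains the image of a solution. Since $B$ is connected, $B\subset G(Q)$, and injectivity gives the claim. ∎

**Theorem 3.2.** *Let $f$ be a continuous $P_0$-function.*

(i) *For every $a$, the trajectory $x(\theta,\theta^4,a)$ is continuous on $(0,1]$ and equals $a$ at $\theta=1$. Its limit points as $\theta\to0$ lie in $S$.*

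(ii) *Let $Q$ be a cube whose interior meets $S$ and whose boundary does not. Then $S\subset Q$. If $\theta_k(1+\|a^k\|)\to0$, then $\mathcal N(\theta_k,a^k)\subset Q$ for all large $k$.*

*Proof.* Part (i) follows from Lemma 2.1 and (3).

For (ii), the injective maps $H(\cdot;\theta,0,0)$ tend to $F$ uniformly on $Q$ as $\theta\to0$. At any $x'\in S$ they take the value $\theta x'\to0$, so $x'\in Q$ by Lemma 3.1. The maps $H(\cdot;\theta_k,\theta_k^4,a^k)$ also tend to $F$ uniformly on $Q$, and Lemma 3.1 gives the last assertion. ∎

A nonempty solution set is therefore of one of two kinds. Either it is a single point, to which every trajectory converges, or it meets the boundary of every sufficiently small cube around each of its points. In the second case trajectories may fail, as the following mappings show.

Fix a nondecreasing $C^\infty$ function $b:\mathbb R\to\mathbb R$ that vanishes exactly on $[1,2]$ and tends to $+\infty$ at $+\infty$. Write $x=(\xi,t,\zeta)\in\mathbb R^p\times\mathbb R\times\mathbb R^{n-p-1}$ and consider
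$$f(x)=\big(h_1(\xi_1),\dots,h_p(\xi_p),\ b(t)+\gamma(\xi),\ \zeta-e\big).\tag{4}$$

**Lemma 3.3.** *Let $\gamma$ be bounded and continuous. Let each $h_i$ be continuous and nondecreasing, with limit $+\infty$ at $+\infty$. Then (4) satisfies Condition 1.1.*

*Proof.* The first index at which two points differ verifies the $P_0$ property. Moreover, $f_i(x)\to+\infty$ as $x_i\to+\infty$, uniformly in the other coordinates. This gives (ii).

If $U(u,x,y)=(u,v,r)$ stays bounded, then $x$ is bounded below by (2). If some $x_i\to+\infty$, then (2) gives $y_i-v_i/2\to0$. Thus $f_i(x)=y_i-r_i$ is bounded, a contradiction. So $x$ and $y$ are bounded, which is (iii). ∎

**Example 3.4 (oscillation under Condition 1.1).** Take $n=2$, $p=1$ and
$$h_1(\xi)=(\xi-1)\exp\big(-(\xi-1)^{-4}\big),\qquad\gamma(\xi)=\exp\big(-(\xi-1)^{-2}\big)\sin\frac1{\xi-1},$$
both equal to zero at $\xi=1$. Then $f\in C^\infty$ and $S=\{1\}\times[1,2]$.

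Consider the trajectory of [9] with $c:=\bar u_1+\bar v_1/2-\bar r_1\ne0$. It is bounded and its limit points lie in $S$. By (2), $f=O(\theta)$ along it and $h_1(\xi(\theta))/\theta\to c$. Hence $\xi(\theta)\ne1$ for small $\theta$, and
$$\theta=o\big(\exp(-(\xi(\theta)-1)^{-2})\big).$$
As $\xi(\theta)\to1$, the sine takes each of the values $\pm1$ for arbitrarily small $\theta$. At such points $b(t)=-\gamma(\xi)+O(\theta)$ has the sign $\mp$. Both $t(\theta)<1$ and $t(\theta)>2$ therefore occur for arbitrarily small $\theta$.

**Example 3.5 (escape from a solvable problem).** The $P_0$-function $f(\xi,t)=(0,-(\xi-1)^2)$ has $S=\{1\}\times\mathbb R_+$. If $0<a_1\ne1$, the trajectory of Theorem 3.2 satisfies $0\le\xi(\theta)-a_1\le\theta$. It has no limit point in $S$, so it tends to infinity.

## 4 A class of safeguarded methods for tracing the trajectory

A *cell* with centre $c$, radius $s$ and direction $i$ is the set
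$$\{x:\ x_i=c_i,\ \|x-c\|\le s\}.$$
It is the union of $2^{n-1}$ cells of radius $s/2$, its *children*, which we list in a fixed order. The descendants of a cell form a tree, and those of equal depth are ordered lexicographically.

Fix a shift $\sigma\in[0,1]^n$. A *wall* is a cell with centre in $\sigma+\mathbb Q^n$ and radius in $\{1,\frac12,\frac14,\dots\}$. We enumerate the walls for $\sigma=0$ once and for all, and translate them by $\sigma$ to obtain the list $\Pi_1,\Pi_2,\dots$.

To *test* a cell of radius $s$ at level $k$, compute $F$ at its centre with error at most $s$. The cell *passes* if the computed vector has norm at most $ks$. The centre $c$ of a passing cell satisfies
$$\|F(c)\|\le(k+1)s.\tag{5}$$

The *search at level $k$* on a wall of radius at least $2^{-k}$ traverses its tree depth first, and descends only below cells that pass. It stops at the first passing cell of radius $2^{-k}$ and returns its centre. If it meets no such cell, it returns nothing.

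**Lemma 4.1.** *Let $f$ be locally Lipschitz and let $\Pi$ be a wall.*

(i) *If $\Pi\cap S=\emptyset$, the search returns nothing for all large $k$.*

(ii) *If $\Pi\cap S\ne\emptyset$, the search returns a point $c^k$ for all large $k$, and $c^k$ converges to some $c^*\in S$.*

(iii) *In case (ii), let $W$ be a neighborhood of $c^*$. There are a compact set $Z$ disjoint from $S$ and a depth $l$ such that, for all large $k$, every tested cell of depth at least $l$ lies in $W\cup Z$.*

*Proof.* By (5), a returned point has residual at most $(k+1)2^{-k}$. This proves (i), since $\Pi$ is compact.

Suppose that $\Pi$ meets $S$. Let $C_l$ be the first cell of depth $l$ that meets $S$. Some child of $C_l$ meets $S$, and no child of an earlier cell does. So $C_{l+1}$ is a child of $C_l$, and these cells shrink to a point $c^*\in S$. Let $Z_l$ be the union of the cells of depth $l$ that precede $C_l$. It is compact and disjoint from $S$.

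Let $L$ be a Lipschitz constant of $F$ on $\Pi$. For $k\ge L+1$, every cell that meets $S$ passes. The search therefore stops no later than at the member of $\{C_l\}$ of radius $2^{-k}$. Consequently, every tested cell of depth at least $l$ lies in $C_l\cup Z_l$. Choosing $l$ with $C_l\subset W$ proves (iii).

For fixed $l$, the residual is bounded away from zero on $Z_l$. Hence $c^k\in C_l$ for all large $k$, which proves (ii). ∎

At iteration $k$ the algorithm passes a point $x^{k-1}$ and a parameter $\theta_k\le2^{-k}$ to a subroutine, the *tracer*. We require the following of it. Section 6 gives two examples.

**Condition 4.2.**

(i) Each call ends after finitely many operations. It either returns a point of $\mathcal N(\theta_k,x^{k-1})$ or gives up.

(ii) If the sequence of exact zeros $x(\theta_k,\theta_k^4,x^{k-1})$ is bounded, only finitely many calls give up.

**Algorithm.**

**Step 0.** Choose $x^0\in\mathbb R^n$, $\sigma\in[0,1]^n$ and a tracer satisfying Condition 4.2. Set $k:=1$.

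**Step 1.** Let $\theta_k$ be the largest power of $\frac12$ with $\theta_k(1+\|x^{k-1}\|)\le2^{-k}$. Let $z^k$ be the point returned by the tracer. If it gives up, set $z^k:=ke$.

**Step 2.** If $\|z^k-x^{k-1}\|\le k^{-2}$, set $x^k:=z^k$ and go to Step 4.

**Step 3 (safeguard).** Put $\rho_k:=1+\max_{l\le k}\|z^l\|$. Call $\Pi_j$ *eligible* if $j\le k$, its radius is at least $2^{-k}$, and it lies in $\{\|x\|\le\rho_k\}$. Search the eligible walls at level $k$, in order of their indices, until one returns a point. Let $x^k$ be that point. If none does, set $x^k:=z^k$.

**Step 4.** Increase $k$ by one and return to Step 1.

A wall that is eligible at one iteration remains eligible afterwards. The algorithm needs neither a Lipschitz constant nor a bound on a solution.

## 5 Global convergence of the whole sequence

**Theorem 5.1.** *Let $f$ be a locally Lipschitz $P_0$-function. If $S\ne\emptyset$, then $\{x^k\}$ converges to a point of $S$ and $\|F(x^k)\|=O(k2^{-k})$. If $S=\emptyset$, then $\|x^k\|\to\infty$.*

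*Proof.* By (3), either $z^k=ke$ or $\|F(z^k)\|\le(2\|z^k\|+4)2^{-k}$. Together with (5), this shows that
$$\text{the residual is } O(k2^{-k})\text{ along every bounded subsequence of }\{z^k\}\text{ or }\{x^k\}.\tag{6}$$
All limit points of both sequences therefore lie in $S$. This settles the case $S=\emptyset$. In the other cases it remains to prove that $\{x^k\}$ converges.

*Suppose that $S=\{\bar x\}$.* By Theorem 3.2(ii), the sets $\mathcal N(\theta_k,x^{k-1})$ eventually lie in any given cube centred at $\bar x$. They contain the exact zeros, so the tracer gives up only finitely often and $z^k\to\bar x$. Then $\{\rho_k\}$ is bounded. Since $\|x^k\|\le\rho_k$ and $\bar x$ is the only possible limit point, $x^k\to\bar x$.

*Suppose that $S$ has more than one point.* We first show that some wall meeting $S$ becomes eligible. Let $\rho:=\lim\rho_k\in[1,\infty]$. There is $x'\in S$ with $\|x'\|+1\le\rho$. Indeed, any solution will do if $\rho=\infty$, and any limit point of $\{z^k\}$ will do otherwise.

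Choose a cube with centre in $\sigma+\mathbb Q^n$ and radius $2^{-l}\le\frac14$ that has $x'$ in its interior and does not contain all of $S$. By Theorem 3.2(ii), one of its facets meets $S$. This facet is a wall contained in $\{\|x\|\le\|x'\|+\frac12\}$, so it becomes eligible.

Let $j^*$ be the least index of a wall that meets $S$ and becomes eligible. Each wall of smaller index is either never eligible or disjoint from $S$. By Lemma 4.1, whenever Step 3 is executed with $k$ large, $x^k$ is the point $c^k$ returned on $\Pi_{j^*}$, and these points tend to some $c^*\in S$.

If Step 3 is executed only finitely often, then $\|x^k-x^{k-1}\|\le k^{-2}$ for large $k$, and $\{x^k\}$ is a Cauchy sequence. Otherwise, let $k'\le k$ be the latest iteration at which Step 3 was executed. Then $k'\to\infty$ as $k\to\infty$, and
$$\|x^k-c^*\|\le\|c^{k'}-c^*\|+\sum_{l>k'}l^{-2}\longrightarrow0.\qquad∎$$

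The next theorem describes problems on which the safeguard is eventually idle.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $S\ne\emptyset$ and let a Hölder error bound hold at $\bar x:=\lim x^k$. If $S=\{\bar x\}$ or $f$ is a $P_*$-function, then for all large $k$ the tracer succeeds and Step 3 is skipped.*

*Proof.* By Theorem 5.1 and the error bound, $d_k:=\operatorname{dist}(x^{k-1},S)=o(k^{-2})$.

If $S=\{\bar x\}$, we have seen that the tracer eventually succeeds and $z^k\to\bar x$. By (6) and the error bound, $\|z^k-\bar x\|=o(k^{-2})$. So the test in Step 2 holds for large $k$.

Now let $f$ be a $P_*$-function, with Lipschitz constant $L$ on $\{\|x-\bar x\|\le2\}$. Take $x^*\in S$ with $\|x^*-\bar x\|\le1$. For $x=x(\theta,\mu,a)$ with $\theta\le\frac12$, write
$$p=x-x^*,\quad q=f(x)-f(x^*),\quad\beta=a-x^*,\quad\lambda=\frac\theta{1-\theta},\quad w=\lambda(p-\beta).$$
Then $\Phi_\mu(x)=-w$. By (2), the numbers $x_i+w_i$ and $f_i(x)+w_i$ are nonnegative and have product $\mu$. Since $x^*$ is a solution, it follows that $(p_i+w_i)(q_i+w_i)\le\mu$. If $\|p\|\le1$, expanding this inequality gives
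$$(1+\lambda)p_iq_i\le\mu+\lambda(1+L)\|\beta\|\|p\|-\lambda p_i^2.$$
The $P_*$ inequality now yields
$$\|p\|^2\le(1+4\kappa)\,n\,\big(\mu/\lambda+(1+L)\|\beta\|\|p\|\big).$$
Hence, with $C$ depending only on $n$, $\kappa$ and $L$,
$$\|p\|\le C\big(\|\beta\|+\sqrt{\mu/\theta}\big).\tag{7}$$

The assumption $\|p\|\le1$ is automatic when the right-hand side of (7) is less than one. To see this, follow the continuous curve $x(\theta,s\mu,x^*+s\beta)$ for $0\le s\le1$. It starts at $x^*$, and by (7) its distance from $x^*$ never equals one.

For large $k$, let $x^*$ be a solution nearest to $x^{k-1}$. Every $z\in\mathcal N(\theta_k,x^{k-1})$ equals $x(\theta_k,\theta_k^4,a)$ for
$$a:=x^{k-1}+H(z;\theta_k,\theta_k^4,x^{k-1})/\theta_k,$$
and $\|a-x^*\|\le d_k+\theta_k$. By (7),
$$\|z-x^{k-1}\|=O(d_k+\theta_k)=o(k^{-2}).$$
In particular the exact zeros are bounded. So the tracer eventually succeeds, and its point is accepted in Step 2. ∎

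A Hölder error bound holds at every solution when $f$ is real analytic, by the Łojasiewicz inequality [12]. Theorem 5.2 thus covers all solvable analytic monotone problems and all solvable linear problems with a $P_*$-matrix.

## 6 Two examples of the tracer

**The Newton tracer.** Suppose that $f\in C^1$. Start at $x=x^{k-1}$, which lies on the trajectory at $\theta=1$. For $\theta=\frac12,\frac14,\dots,\theta_k$ in turn, put
$$G:=H(\cdot;\theta,\theta^4,x^{k-1}),\qquad\psi:=\sum_iG_i^2,$$
and repeat the following step until $\|G(x)\|\le\theta^2$. Solve $DG(x)\Delta x=-G(x)$ and replace $x$ by $x+\alpha\Delta x$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with
$$\psi(x+\alpha\Delta x)\le(1-\alpha/2)\psi(x).$$

**Lemma 6.1.** *If $f$ is a $C^1$ $P_0$-function, the Newton tracer always returns a point, and so satisfies Condition 4.2.*

*Proof.* The direction exists by Lemma 2.1(iii), and $\nabla\psi(x)^T\Delta x=-2\psi(x)$. Suppose that the loop for some $\theta$ does not end. Its iterates stay in a set $\{\theta^4\le\psi\le\psi_0\}$, which is compact by Lemma 2.1(ii).

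The directions are bounded on this set, and $\nabla\psi$ is uniformly continuous on bounded sets. The step lengths are therefore bounded away from zero. Then $\psi\to0$, a contradiction. ∎

As in [9], no bound on the number of Newton steps is obtained. To control the cost, the second tracer uses nested bisection, a device known from fixed point computation [18].

**The tracer with a budget.** Let $\theta=\theta_k$, $G=H(\cdot;\theta,\theta^4,x^{k-1})$ and $\nu:=k\log_2(1/\theta)$, so that $2^{-\nu}=\theta^k$. On the box $X=[-R,R]^n$ define
$$T_i(x):=\operatorname{median}\{x_i-R,\ G_i(x),\ x_i+R\}.$$
Then $T_i\le0$ where $x_i=-R$, and $T_i\ge0$ where $x_i=R$.

We define procedures $B_0,\dots,B_n$. Procedure $B_j$ receives $x_{j+1},\dots,x_n$. It returns a point of $X$ with these coordinates, together with the value of $T$ there to within $2^{-\nu}$.

- $B_0$ makes one evaluation.
- $B_j$ bisects the interval $[-R,R]$ for $x_j$ a total of $\nu$ times, calling $B_{j-1}$ at the two ends and at each midpoint. A midpoint replaces the upper end if the computed $T_j$ is positive, and the lower end otherwise. The point obtained at the final lower end is returned.

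The tracer runs $B_n$ for $R=1,\dots,k$. It evaluates $G$ at each result to within $\theta^2/4$, and returns the first result whose computed norm is at most $\theta^2/2$. If there is none, it gives up. For $f\in C^1$ it may first spend up to $k^{2n+1}$ evaluations on Newton steps and submit their result to the same check.

**Lemma 6.2.** *If $f$ is a locally Lipschitz $P_0$-function, the tracer with a budget satisfies Condition 4.2. If $\{x^k\}$ is bounded, its $k$th call uses $O(k^{2n+1})$ evaluations.*

*Proof.* Procedure $B_n$ uses $(\nu+2)^n$ evaluations, and $\nu=O(k^2)$ when $\{x^k\}$ is bounded. This gives the count. Condition 4.2(i) holds by construction.

For Condition 4.2(ii), fix an integer $R\ge1$ such that $X$ contains all the exact zeros. Write $G(x)=P(x)+\theta x$. The map $P$ is a $P_0$-function, with a Lipschitz constant $L\ge1$ on $X$ that does not depend on $k$. Both $G$ and $T$ are $2L$-Lipschitz on $X$. Put $c:=(\theta/(2L))^n$.

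We claim that any distinct $x,x'\in X$ have an index $i$ with
$$|x_i-x_i'|\ge c\|x-x'\|\quad\text{and}\quad|T_i(x)-T_i(x')|\ge c\|x-x'\|.\tag{8}$$
Let $s_l:=(\theta/(2L))^l\|x-x'\|$. At most $n-1$ of the numbers $|x_i-x_i'|$ are less than $s_0$. So one of the intervals $[s_{l+1},s_l)$, $0\le l\le n-1$, contains none of them. Fix this $l$ and let $J:=\{i:|x_i-x_i'|\ge s_l\}$.

Let $x''$ agree with $x$ on $J$ and with $x'$ elsewhere, so that $\|x-x''\|\le s_{l+1}$. The $P_0$ property for $x''$ and $x'$ gives an index $i\in J$ with
$$\operatorname{sign}(x_i-x_i')\,\big(G_i(x)-G_i(x')\big)\ge\theta s_l-Ls_{l+1}=\theta s_l/2.$$
All three arguments of the median thus change in the same direction by at least $\theta s_l/2\ge c\|x-x'\|$. This proves (8).

Let $E_j$ be the supremum of $\max_{i\le j}|T_i|$ over all possible outputs of $B_j$, with $E_0=0$. Let $x,x'$ be the points obtained at the final lower and upper ends in $B_j$. They satisfy
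$$T_j(x)\le2^{-\nu},\qquad T_j(x')\ge-2^{-\nu},\qquad x_j'-x_j=2R\,2^{-\nu}.$$
The index in (8) is at most $j$. Using the first inequality of (8) if it equals $j$, and the second otherwise, we get
$$c\|x-x'\|\le2\big(E_{j-1}+R2^{-\nu}\big).$$
Since $|T_j(x)|\le2^{-\nu}+2L\|x-x'\|$, it follows that
$$E_j\le(5L/c)\big(E_{j-1}+R2^{-\nu}\big).$$
Hence $E_n=O(\theta^{k-n^2})$.

The map $T$ vanishes at the zero of $G$. By (8), the output of $B_n$ is within $E_n/c$ of that zero, so $\|G\|=O(\theta^{k-n^2-n})$ there. For large $k$ this is at most $\theta^2/4$, and the tracer returns a point. ∎

## 7 The number of evaluations

We first measure the set of approximate solutions near a solution.

**Lemma 7.1.** *Let $f\in C^1$, $\bar x\in S$ and $m=m(\bar x)$. There are a constant $C$ and a cube $W$ with rational centre and radius, containing $\bar x$ in its interior, with the following property. For every $\varepsilon>0$, the set $\{x\in W:\|F(x)\|\le\varepsilon\}$ is covered by at most $C(1+\varepsilon^{-m})$ cubes of radius $\varepsilon$. If $m=0$, then also $\|x-\bar x\|\le C\|F(x)\|$ on $W$.*

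*Proof.* For each index set $I$ in the definition of $m(\bar x)$, let $F^I$ have components $f_i$ for $i\in I$ and $x_i$ for $i\notin I$. At each $x$ near $\bar x$, the value $F(x)$ equals one of the values $F^I(x)$. Also $F^I(\bar x)=0$, and $DF^I(\bar x)$ has rank at least $n-m$.

Choose $n-m$ components of $F^I$ and $m$ linear forms that together define a map $\Psi_I$ with nonsingular Jacobian at $\bar x$. On a small cube $W$ we have
$$\|x-x'\|\le C'\|\Psi_I(x)-\Psi_I(x')\|\qquad\text{for all }I.$$
The image under $\Psi_I$ of $\{x\in W:\|F^I(x)\|\le\varepsilon\}$ lies in the product of $[-\varepsilon,\varepsilon]^{n-m}$ with a fixed bounded subset of $\mathbb R^m$. This product is covered by $O(1+\varepsilon^{-m})$ sets of diameter $\varepsilon/C'$, whose preimages in $W$ have diameter at most $\varepsilon$. For $m=0$, take $x'=\bar x$ to obtain the last assertion. ∎

**Theorem 7.2.** *Let $f$ be a $C^1$ $P_0$-function with $S\ne\emptyset$, and use the tracer with a budget. For almost every $\sigma\in[0,1]^n$ and every $x^0$, the first $k$ iterations use*
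$$O\big(k^{2n+4}\,2^{k\max\{m-1,\,0\}}\big)$$
*evaluations, where $m$ is the degeneracy of the limit $\bar x$.*

*Proof.* By Theorem 5.1 and Lemma 6.2, the tracer accounts for $O(k^{2n+2})$ evaluations. We may therefore assume that Step 3 is executed infinitely often.

This forces $m\ge1$. Indeed, if $m=0$, then $\bar x$ is isolated and has an error bound by Lemma 7.1. Theorem 3.2(ii) then gives $S=\{\bar x\}$, and Theorem 5.2 applies.

Take $W$ from Lemma 7.1. There is a compact set $Z$, disjoint from $S$, such that for large $k$ all but a bounded number of the tested cells have their centres in $W\cup Z$:

- If $S=\{\bar x\}$, take $Z=\{\|x\|\le\sup\rho_k\}\setminus\operatorname{int}W$.
- Otherwise $\bar x=c^*$ in the proof of Theorem 5.1. Take the set given by Lemma 4.1(iii) for $\Pi_{j^*}$, and add the walls of smaller index that become eligible.

At iteration $k$, the number of tests is at most $k$ plus $2^{n-1}$ times the number of passing cells. By (5), a passing cell with centre in $Z$ has radius at least $\min_Z\|F\|/(k+1)$. On $k$ walls there are $O(k^{n+1})$ such cells.

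It remains to count the passing cells centred in $W$. Let $Y_k(\sigma)$ be the total number of cells in the trees of $\Pi_1,\dots,\Pi_k$ that have radius at least $2^{-k}$, have their centre in $W$, and satisfy (5). This number does not depend on the run. We estimate its mean for uniformly distributed $\sigma$.

Fix a wall and a radius $2^{-l}$ with $0\le l\le k$, and put $\varepsilon=(k+1)2^{-l}$. The centres in question lie in $O(2^{lm})$ cubes of radius $\varepsilon$, chosen independently of $\sigma$. Each cube contains at most $(k+2)^{n-1}$ of these centres. It meets the hyperplane of the wall with probability at most $2\varepsilon$. Summing over the walls and over $l$ gives
$$\mathbb E\,Y_k=O\big(k^{n+2}2^{k(m-1)}\big).$$

Hence $\sum_kY_k/(k^{n+4}2^{k(m-1)})$ has finite mean, and $Y_k=O(k^{n+4}2^{k(m-1)})$ for almost every $\sigma$. Only countably many pairs $(W,m)$ occur, so one null set serves for all of them.

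The safeguard thus uses $O(k^{n+5}2^{k(m-1)})$ evaluations in the first $k$ iterations. Since $n+5\le2n+4$, the theorem follows. ∎

Residual $\varepsilon$ is reached at an iteration with $2^k=O(\varepsilon^{-1}\log(1/\varepsilon))$. This proves Theorem 1.2(c). Parts (a) and (b) are Theorems 5.1 and 5.2.

We now turn to lower bounds. A *method* makes a sequence of queries, each consisting of a point $x$ and a tolerance $\eta>0$. An *admissible answer* gives $f(x)$, and $Df(x)$ in the $C^1$ case, with entrywise error at most $\eta$. After the $N$th answer the method names an estimate $\hat x^N$. Queries and estimates may depend on earlier answers and on random numbers.

The algorithm of Theorem 7.2, with uniformly distributed $\sigma$, is such a method, its estimate being the latest iterate. For $m\ge2$ its estimates converge and, with probability one,
$$\|F(\hat x^N)\|=O(N^{-\alpha})\qquad\text{for every }\alpha<\frac1{m-1}.$$

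**Theorem 7.3.** *Let $2\le m\le n$, and let any method be given.*

(i) *There are a $C^1$ mapping $f$ satisfying Condition 1.1, all of whose solutions have degeneracy at most $m$, and admissible answers, with the following property. With probability at least $\frac12$, either $\{\hat x^N\}$ does not converge or*
$$\limsup_{N\to\infty}N^\alpha\|F(\hat x^N)\|=\infty\qquad\text{for every }\alpha>\frac1{m-1}.\tag{9}$$

(ii) *If only values of $f$ are supplied, there are a continuous $f$ satisfying Condition 1.1 and admissible answers for which, with positive probability, $\{\hat x^N\}$ does not converge to a solution.*

(iii) *There is a $C^1$ $P_0$-function with $S\neq\emptyset$, all of whose solutions have degeneracy at most $m$, for which (9) holds with probability at least $\frac12$ even when all answers are exact.*

The proof hides small bumps from the queries, as is customary in information-based complexity [19]. In (i) and (ii) the bumps alternate in sign, so that a method must either keep a large residual or move back and forth across the solution set.

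*Proof.* (i) Put $p=m-1$. We construct mappings $f^j$ of the form (4), with data $h^j$ and $\gamma^j$. We also construct nested cubes $Q_j\subset\mathbb R^p$ of radius $\delta_j$, numbers $\omega_j,\eta_j>0$, and integers $N_j$. The concentric cubes of radius $2\delta_j$ and $3\delta_j$ are denoted by $2Q_j$ and $3Q_j$. We maintain two properties:

- $h_i^j$ vanishes exactly on the $i$th side of $Q_j$;
- $\gamma^j=(-1)^j\omega_j$ on $2Q_j$.

Start with $Q_0=[1,2]^p$, $h_i^0=b$, $N_{-1}=0$ and $\eta_{-1}=1$. Stage $j\ge0$ begins with $Q_j$ and $h^j$ given.

*Choice of $f^j$.* For an integer $N_j>N_{j-1}$, put
$$M_j:=\big\lceil(2^{j+3}(N_j+1))^{1/p}\big\rceil,\qquad\delta_{j+1}:=\frac{\delta_j}{3M_j},\qquad\omega_j:=2^{-j}\delta_{j+1}.$$
For fixed $j$, the number $\omega_j$ is of order $N_j^{-1/p}$. We can therefore take $N_j$ so large that
$$\omega_j<\inf_{\xi\notin2Q_j}\min\{1,\|h^j(\xi)\|\},\qquad\omega_jN_j^{1/p+1/(j+1)}\ge j.\tag{10}$$

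Let $\gamma^0:=\omega_0$, and for $j\ge1$ let
$$\gamma^j:=\gamma^{j-1}+(-1)^j(\omega_j+\omega_{j-1})\chi_j.$$
Here $\chi_j$ is smooth, takes values in $[0,1]$, equals one on $2Q_j$, is supported in the interior of $3Q_j$, and has gradient $O(1/\delta_j)$. This defines $f^j$. Answer the queries numbered $N_{j-1}+1,\dots,N_j$ with the exact data of $f^j$.

*Choice of $Q_{j+1}$ and $h^{j+1}$.* Divide $Q_j$ into $M_j^p$ equal cubes. Consider the $\xi$-parts of the first $N_j$ query points and of $\hat x^{N_j}$. For at least one of the cubes, the probability that its interior contains one of these points is at most
$$(N_j+1)/M_j^p\le2^{-j-3}.$$
Let this cube be $3Q_{j+1}$.

Choose $0<\eta_j\le\eta_{j-1}/2$ so that, with probability at least $1-2^{-j-3}$, the first $N_j$ tolerances are all at least $\eta_j$. Obtain $h_i^{j+1}$ by adding to $h_i^j$ a nondecreasing $C^1$ function that vanishes exactly on the $i$th side of $Q_{j+1}$, and whose values and derivative are bounded by $\eta_j/2$. This ends stage $j$.

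*The limit mapping.* The $j$th increment of $\gamma^j$ has $C^1$ norm $O(\omega_{j-1}/\delta_j)=O(2^{-j})$, and the increments of $h^j$ are summable in $C^1$. So $f^j$ converges to a $C^1$ mapping $f$ of the form (4), which satisfies Condition 1.1 by Lemma 3.3.

Every solution has $\zeta=e$. Each matrix $Df(\bar x)_{II}$ in the definition of the degeneracy thus contains an identity block of order $n-m$, and the degeneracy is at most $m$.

With probability at least $1-\sum_j2^{-j-2}=\frac12$, neither exceptional event occurs at any stage. Call this event $A$. On $A$, at the query points of stage $j$ and at $\hat x^{N_j}$, the functions $\gamma$ and $\gamma^j$ agree together with their gradients. Moreover, $h$ differs from $h^j$ by at most $\eta_j$ in value and derivative. Hence all answers given on $A$ are admissible for $f$. Outside $A$, we replace inadmissible answers by exact ones.

*The two alternatives.* Assume that $A$ occurs and that $\hat x^{N_j}=(\xi,t,\zeta)$ has residual less than $\omega_j$. We have $|h_i|\ge|h_i^j|$, and $h_i(\xi_i)>0$ implies $\xi_i>1$. Therefore
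$$|\min\{\xi_i,h_i(\xi_i)\}|\ge\min\{1,|h^j_i(\xi_i)|\}.$$
By (10), $\xi\in2Q_j$. So $\gamma(\xi)=(-1)^j\omega_j$ and
$$\big|\min\{t,\ b(t)+(-1)^j\omega_j\}\big|<\omega_j.$$
This forces $t<1$ if $j$ is even, and $t>2$ if $j$ is odd.

If this happens for all large $j$, the estimates do not converge. Otherwise $\|F(\hat x^{N_j})\|\ge\omega_j$ for infinitely many $j$, and (10) gives (9).

(ii) Suppose that the method converges almost surely to a solution, for every continuous $f$ satisfying Condition 1.1 and all admissible answers. Repeat the construction with $\omega_j:=2^{-j}$, omit (10), and choose $N_j$ only after $f^j$ has been defined.

Let $A_j$ be the event that no exceptional event has occurred before stage $j$. On $A_j$, the earlier answers are admissible for $f^j$. If all later queries were answered with the data of $f^j$, the estimates would converge, almost surely on $A_j$, to a solution for $f^j$. Every such solution has $t<1$ for even $j$ and $t>2$ for odd $j$.

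Choose $N_j$ so large that the probability that $A_j$ occurs and $\hat x^{N_j}$ violates the relevant inequality is at most $2^{-j-3}$. Then choose $Q_{j+1}$, $\eta_j$ and $h^{j+1}$ as before.

The mappings $f^j$ converge uniformly to a continuous $f$ satisfying Condition 1.1. With probability at least $\frac14$, all answers are admissible for $f$ and the $t$-parts of $\hat x^{N_j}$ alternate between $t<1$ and $t>2$. This is a contradiction.

(iii) Repeat the construction of (i) with $b$ and all $h^j$ replaced by zero, and without the first requirement in (10). Put
$$\gamma^0:=-\omega_0,\qquad\gamma^j:=\gamma^{j-1}+(\omega_{j-1}-\omega_j)\chi_j.$$
Then $\gamma^j\le-\omega_j$ everywhere, with equality on $2Q_j$.

The limit $f=(0,\gamma(\xi),\zeta-e)$ is a $C^1$ $P_0$-function, and its solutions have degeneracy at most $m$. One of them is $(\xi^*,0,e)$, where $\xi^*$ is the common point of the cubes $Q_j$. On $A$, all answers are exact for $f$ and $\|F(\hat x^{N_j})\|\ge\omega_j$ for every $j$. This gives (9). ∎

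## 8 Concluding remarks

For locally Lipschitz $P_0$-functions, the safeguarded continuation method converges exactly when the CP has a solution. Compared with [9, Theorem 5.1], strict feasibility and properness are no longer needed, and the conclusion concerns the whole sequence.

The safeguard can be expensive. Its cost is exponential in the degeneracy, and the constants in Theorem 7.2 can be exponential in $n$. We make no claim about its practical efficiency. Theorem 7.3 shows that each of the two improvements forces the exponent $m-1$ on its own: part (i) for convergence of the whole sequence, and part (iii) for assuming only solvability.

Parts (i) and (ii) of Theorem 7.3 use arbitrarily small evaluation errors. We have not determined the optimal exponent under Condition 1.1 when evaluations are exact, or when $f$ is smoother than $C^1$.
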